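# SPECTRUM-BLIND RECONSTRUCTION AT ANY RATE ABOVE THE LANDAU RATE, FOR ALL BUT COUNTABLY MANY DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering all signals whose unknown spectrum has a given measure requires twice the Landau rate. We show that, for an individual signal, this factor of two is needed only at countably many timings. We use one explicit sampling set, a uniform clock of rate $D$ with an arbitrarily small deterministic jitter. The spectrum may be any measurable set of measure less than $D$. The signal has finite energy and either is bandlimited, with an unknown band limit, or satisfies a mild decay condition in frequency. For every such signal and all but countably many delays, no other signal of this kind has the same samples. Moreover, the signal is recovered exactly by solving two infinite systems of linear equations, with no search over supports. At the exceptional delays, the same systems reduce the problem to a finite dimensional one, with an optimal trade-off between rate and dimension. We give two applications to multi-band signals: local stability under noise, and a polynomial-time algorithm, in exact arithmetic, for multi-coset sampling near the Landau rate at almost every delay.

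*Index Terms*— Annihilating filter, joint sparsity prior, Landau rate, multiband sampling, quasicrystal, spectrum-blind reconstruction.

## 1. INTRODUCTION

A wideband receiver often observes a signal that occupies a small and unknown part of the frequency axis. If this part were known, the rate needed for stable sampling would be its measure, called the Landau rate [1]. The basic question of analog compressed sensing is how much is lost by not knowing it, both in sampling rate and in the difficulty of reconstruction.

Mishali and Eldar [2] treat $N$ bands of width $B$ through a continuous joint sparsity prior. At rate $4NB$ they convert the analog problem, without discretization, into one finite sparse recovery problem. In [3] they prove that stable blind recovery of all signals requires twice the Landau rate, unless the Nyquist rate is lower; see also [4], [5]. Feng and Bresler [6] approach the Landau rate when the occupied spectral slices are linearly independent. This condition holds generically, but it fails for signals as simple as one with a flat spectrum, and delaying the signal does not restore it.

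A second line of work constructs sampling sets that serve many spectra at once [7], [8]. Recently, Bertolini, Florit-Simon, Liehr and Taylor [9] proved that a jittered lattice is a uniqueness set for every measurable spectrum whose measure is less than its density. Applied to the difference of two signals, this gives blind uniqueness above twice the Landau rate. It does not provide a way to find the spectrum.

In this paper, we fix a jittered clock of rate $D$ and an arbitrary signal, in the class (1) below, whose spectrum has measure less than $D$. We prove that all but countably many delays of this signal are determined blindly by their samples. There is no assumption on the number, shape or location of the bands, and no genericity assumption on their content. Thus, switching the converter on at a random instant removes the factor of two with probability one.

Our main contribution is the reconstruction behind this statement. One linear system, built from the samples, yields filters that annihilate the signal. A second linear system yields the signal. In Prony's method [10] the filter must be as long as the number of frequencies, which costs the factor of two. We instead annihilate a combination of $L$ slightly modulated copies of the signal. These copies nearly share a support, so the filter can be $L$ times sparser.

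The use of shifted copies is borrowed from the linear-algebraic decoder of folded Reed–Solomon codes [11]. That decoder solves a triangular system, starting from the first nonzero coefficient of a polynomial. For a general spectrum our filter taps are densely ordered, and there need not be a first one. We replace the triangular system by a difference equation over an ergodic rotation. The delay enters this equation as a Floquet multiplier, and we count the multipliers that can occur.

Section 2 describes the model and states the uniqueness theorem. Section 3 develops the reconstruction and proves the main results. Sections 4 and 5 treat noise and multi-coset sampling.

## 2. BLIND SAMPLING MODEL

### 2.1. Problem formulation

Write $e(v)=\exp(j2\pi v)$ and $x(t)=\int X(f)e(ft)\,df$. Our signal class $\mathcal W$ is defined by

$$\|x\|_{\mathcal W}=\sum_{n\in\mathbb Z}\|X\|_{L^2[n,n+1]}<\infty. \tag{1}$$

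It contains every bandlimited signal of finite energy, and every finite-energy signal whose derivative has finite energy. The spectrum $S(x)=\{f: X(f)\ne0\}$ is defined up to a null set, and its Lebesgue measure $|S(x)|$ is the Landau rate. No closure is taken, so $S(x)$ may be dense or unbounded. The delayed signal is $x_\tau(t)=x(t+\tau)$.

Fix a rate $D>0$, an irrational $\alpha$ and a rational $\beta\in(0,1)$. The sampling instants are

$$t_n=\frac{n+\beta\langle n\alpha\rangle}{D},\qquad n\in\mathbb Z, \tag{2}$$

where $\langle v\rangle$ is $v$ minus the nearest integer. Our goal is to recover $x_\tau$ from the values $x_\tau(t_n)$, knowing neither $S(x)$ nor $\tau$.

To analyze (2), define the lattice

$$\Gamma=\Big\{\Big(\frac{n+\beta(n\alpha-m)}{D},\ D(n\alpha-m)\Big): n,m\in\mathbb Z\Big\}$$

and the simple quasicrystals

$$\Lambda_d=\{t:(t,s)\in\Gamma,\ |s|<d/2\},\qquad d>0.$$

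The set (2) is $\Lambda_D$. We use the following standard facts.

**(F1)** $\Gamma$ has covolume one, and both coordinate maps are injective on it and have dense image. The same holds for the dual lattice $\Gamma^*=\{(s,-t):(t,s)\in\Gamma\}$. The torus $\mathbb T=\mathbb R^2/\Gamma^*$ has measure one, and its characters are $(f,\nu)\mapsto e(ft+\nu s)$ with $(t,s)\in\Gamma$. We denote by $\mathbb G$ the countable group of first coordinates of $\Gamma$.

**(F2)** $\Lambda_d\pm\Lambda_{d'}\subseteq\Lambda_{d+d'}$. Each $\Lambda_d$ is separated and, by Weyl's equidistribution theorem, has uniform density $d$.

**(F3)** For a separated set $R$, Bessel's inequality for exponentials [12] gives

$$\|x\|_{\ell^2(R)}\le C\|x\|_{\mathcal W},\qquad \sup_n\Big\|\sum_{t\in R}c_te(-ft)\Big\|_{L^2[n,n+1]}\le C\|c\|_{\ell^2},$$

where $C$ depends only on the separation.

**(F4)** A measurable subset of $\mathbb R$ that is invariant, up to null sets, under a dense group of translations is null or has null complement.

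### 2.2. Uniqueness conditions

#### 2.2.1. *Known spectrum*

The next lemma was proved in [9, Theorem 1.1] for sets of the form $\{n+\beta\{n\alpha\}\}$. We need it for every $\Lambda_d$, so we give a proof. It follows the strategy of [9], which applies Jensen's formula to a meromorphic function whose poles record the spectrum.

**Lemma 1** *Let $V\in L^1(\mathbb R)$ vanish outside a set $E$ with $|E|<d$. If $v(t)=\int V(f)e(ft)\,df$ vanishes on $\Lambda_d$, then $V=0$.*

*Proof.* Let $\psi$ be smooth, with compact support in $(-d/2,d/2)$ and integral one. Set

$$K(z)=\frac1z\int\psi(s)e(sz)\,ds,\qquad F(f,z)=\sum_{(a,b)\in\Gamma^*}V(f+a)K(z+b).$$

Every unit square contains a bounded number of lattice points. Hence $\sum_{(a,b)}(|V|+1_E)(f+a)/(1+b^2)$ is locally integrable in $f$. It follows that, for almost every $f$, the function $F(f,\cdot)$ is meromorphic. Its poles are simple and lie among the points $-b$ with $f+a\in E$, and its residue at $0$ is $V(f)$.

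For $y\neq0$, the function $F(f,\nu+jy)$ is the periodization of an integrable function, so it belongs to $L^1(\mathbb T)$. Its coefficient at $e(ft+\nu s)$ is

$$-j2\pi\, v(-t)e^{-2\pi sy}\int_{-\infty}^s\psi\quad(y>0),\qquad j2\pi\, v(-t)e^{-2\pi sy}\int_s^{\infty}\psi\quad(y<0).$$

Since $v(-t)=0$ when $|s|<d/2$, these coefficients do not depend on $\psi$. Fix $0<c<d/2$. To estimate $F$, we may therefore take $\psi$ supported in $(c,d/2)$ when $y>0$, and in $(-d/2,-c)$ when $y<0$. Two integrations by parts give $|K(\nu+jy)|\le Ce^{-2\pi c|y|}/(|y|(1+\nu^2))$ for this choice. Thus

$$\int_{\mathbb T}|F(f,\nu+jy)|\,df\,d\nu\le C'\,\frac{e^{-2\pi c|y|}}{|y|}. \tag{3}$$

Suppose $V\ne0$. The set of $f$ with $F(f,\cdot)\not\equiv0$ has positive measure, and $F(f+a,z+b)=F(f,z)$ for $(a,b)\in\Gamma^*$. By (F4), $F(f,\nu)$ is finite and nonzero almost everywhere on $\mathbb T$. Jensen's formula on the disc $|z-\nu|\le R$ gives

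$$\log|F(f,\nu)|+4cR\le P_R+J_R, \tag{4}$$

where

$$P_R=\sum_{(a,b)\in\Gamma^*}1_E(f+a)\log^+\frac{R}{|\nu+b|},$$

$$J_R=\frac1{2\pi}\int_0^{2\pi}\log\Big(1+e^{2\pi cR|\sin\phi|}\,|F(f,\nu+Re^{j\phi})|\Big)d\phi .$$

Both terms are nonnegative. The mean of $P_R$ over $\mathbb T$ is $2R|E|$. By (3) and concavity of the logarithm, the mean of $J_R$ is bounded for $R\ge1$. Divide (4) by $R$ and let $R\to\infty$ through the integers. Fatou's lemma yields $4c\le2|E|$. Letting $c\to d/2$ contradicts $|E|<d$. ∎

#### 2.2.2. *Unknown spectrum*

Lemma 1 distinguishes two signals when the union of their spectra has measure less than $D$. Our first theorem allows each spectrum separately to have measure arbitrarily close to $D$.

**Theorem 1** *Let $x\in\mathcal W$ satisfy $|S(x)|<D$. There is a countable set $\mathcal E(x)\subset\mathbb R$ such that, for every $\tau\notin\mathcal E(x)$, the only $x'\in\mathcal W$ with $|S(x')|<D$ that agrees with $x_\tau$ on $\Lambda_D$ is $x_\tau$ itself.*

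The proof is given in Section 3.4. Note that the competitor $x'$ and its spectrum may depend on $\tau$ in an arbitrary way.

#### 2.2.3. *Joint sparsity prior*

The theorem extends to an analog of the prior of [2] in which the set of vectors and the set of possible locations are both continuous.

**Corollary 1** *Let $\{x^\lambda\}\subset\mathcal W$ be any family whose spectra lie in a common set of measure less than $D$. For all but countably many $\tau$, no other family with this property has the same samples on $\Lambda_D$ as $\{x^\lambda_\tau\}$.*

*Proof.* Choose a countable subfamily for which the union $S_0$ of the spectra has maximal measure. Then every $S(x^\lambda)$ lies in $S_0$ up to a null set. Exclude the exceptional delays of this subfamily. A competing family, with spectra in a set $S'$ of measure less than $D$, coincides with ours on the subfamily by Theorem 1. Hence $S_0\subseteq S'$, and Lemma 1 applies to each remaining difference. ∎

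## 3. LINEAR CONTINUOUS TO FINITE TRANSFORMATION

### 3.1. The method

The method has two parameters, an integer $L\ge1$ and a frequency step $\delta>0$. We call $\delta$ *admissible* if $\delta t\notin\mathbb Z$ for every nonzero $t\in\mathbb G$. This excludes only countably many values. Split the rate as

$$D_1=\frac{L}{L+1}D,\qquad D_2=\frac1{L+1}D .$$

A *filter* on $\Lambda_d$ is a tuple $h=(h_0,\dots,h_{L-1})$ of sequences in $\ell^2(\Lambda_d)$. It acts by

$$(T_hx)(t)=\sum_{k=0}^{L-1}\sum_{t'\in\Lambda_d}h_k(t')\,x(t-t')\,e\big(-k\delta(t-t')\big). \tag{5}$$

By (F3), the series converges absolutely for $x\in\mathcal W$, and $T_hx$ has the integrable Fourier transform

$$\sum_{k=0}^{L-1}H_k(f)X(f+k\delta),\qquad H_k(f)=\sum_{t'}h_k(t')e(-ft'). \tag{6}$$

This function vanishes outside $S_{L,\delta}(x)=\bigcup_{k=0}^{L-1}(S(x)-k\delta)$. We will require

$$|S_{L,\delta}(x)|<D_1. \tag{7}$$

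Translation is continuous in $L^1$. Therefore (7) holds for all small $\delta$ whenever $D>(1+1/L)|S(x)|$. For $N$ bands of total width $\Omega$, it suffices that $\Omega+N(L-1)\delta<D_1$.

Given the samples of $x_\tau$, the method is as follows.

**Step 1.** Find the linear space $\mathcal H$ of filters $h$ on $\Lambda_{D_2}$ that satisfy $(T_hx_\tau)(t)=0$ for all $t\in\Lambda_{D_1}$.

**Step 2.** Find the set $\mathcal X(\tau)$ of signals $x'\in\mathcal W$ that have the given samples and satisfy $T_hx'\equiv0$ for all $h\in\mathcal H$.

Since $\Lambda_{D_1}-\Lambda_{D_2}\subseteq\Lambda_D$, Step 1 uses only the samples. Both steps are linear, and neither contains a sparsity constraint.

**Theorem 2** *Let $\delta$ be admissible and let $x\in\mathcal W$ satisfy (7). Then:*

1. *For every $\tau$, the affine space $\mathcal X(\tau)$ contains $x_\tau$. It also contains every other signal in $\mathcal W$ that satisfies (7) and has the same samples.*
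2. *If $\tau_1,\dots,\tau_n$ lie in distinct cosets of the countable group $\mathbb G+\delta^{-1}\mathbb Z$, then*

$$\sum_{i=1}^n\dim\mathcal X(\tau_i)\le L-1. \tag{8}$$

*In particular, $\dim\mathcal X(\tau)\le L-1$ for every $\tau$, and $\mathcal X(\tau)=\{x_\tau\}$ for all $\tau$ outside at most $L-1$ cosets.*

For $L=1$ there are no exceptional delays, and the method recovers every $x\in\mathcal W$ with $|S(x)|<D/2$. As $L$ grows, the required rate decreases to the Landau rate. Little randomness is needed. If $\tau$ is drawn uniformly from $n$ fixed values in distinct cosets, the failure probability is at most $(L-1)/n$ for every signal satisfying (7). A failure is always visible, since Step 2 then has more than one solution.

The proof has two ingredients. We first show that $x$ has a nonzero annihilating filter. We then show that one such filter already forces (8).

### 3.2. Existence of an annihilating filter

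**Lemma 2** *If $x\in\mathcal W$ satisfies (7), there is a nonzero filter $h$ on $\Lambda_{D_2}$ with $T_hx\equiv0$.*

*Proof.* Since $D_1=LD_2$, we can choose $d_1,d_2$ with

$$|S_{L,\delta}(x)|<d_1<Ld_2<LD_2 .$$

Put $\kappa=\frac12\big(1-d_1/(Ld_2)\big)>0$, and let $x^{(n)}=x\cdot1_{[-n,n]}$.

Consider filters supported in $\Lambda_{d_2}\cap[-R,R]$ such that $T_hx^{(n)}=0$ on $\Lambda_{d_1}$. Only the equations with $|t|\le R+n$ are nontrivial. For fixed $n$ and $R\to\infty$, there are $(2Ld_2+o(1))R$ unknowns and at most $(2d_1+o(1))R$ equations. For large $R$, the dimension of the solution space is thus at least $\kappa$ times the number of unknowns. The orthogonal projection onto this space has a diagonal entry of at least $\kappa$. Normalizing the corresponding column gives a unit-norm solution with $|h_k(t_0)|^2\ge\kappa$, for some $k$ and some $(t_0,s_0)\in\Gamma$ with $|s_0|<d_2/2$.

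Set $h^{(n)}(t')=h(t'+t_0)$ and $\sigma_n=-s_0$. Translating a filter translates its output. Hence, for lattice points $(t',s')$ and $(t,s)$:

- $h^{(n)}$ has norm one and is supported where $|s'-\sigma_n|<d_2/2$;
- $\sum_k|h_k^{(n)}(0)|^2\ge\kappa$;
- $(T_{h^{(n)}}x^{(n)})(t)=0$ whenever $|s-\sigma_n|<d_1/2$.

All these filters are supported in $\Lambda_{2d_2}$. Along a subsequence, $\sigma_n\to\sigma$ and $h^{(n)}$ converges weakly to a filter $h$. This limit is nonzero and is supported where $|s'-\sigma|\le d_2/2$. For fixed $t$, (F3) shows that $x^{(n)}(t-\cdot)\to x(t-\cdot)$ in the norm of $\ell^2(\Lambda_{2d_2})$. Therefore $(T_hx)(t)=0$ whenever $|s-\sigma|<d_1/2$.

Finally, replace $h$ by $h(\cdot+t_1)$, where $(t_1,s_1)\in\Gamma$ and $s_1$ is sufficiently close to $\sigma$. The new filter is supported in $\Lambda_{D_2}$, and its output vanishes on $\Lambda_d$ for some $d>|S_{L,\delta}(x)|$. By (6) and Lemma 1, the output vanishes identically. ∎

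### 3.3. Counting Floquet multipliers

Let $\delta$ be admissible, and let $\rho(f,\nu)=(f+\delta,\nu)$ act on $\mathbb T$. Suppose that a measurable function $c$, not almost everywhere zero, satisfies $c\circ\rho=\mu c$ with $|\mu|=1$. Expanding the bounded function $c/(1+|c|)$ in a Fourier series shows that $\mu\in e(\delta\mathbb G)$. By admissibility, it also shows that $c$ is constant when $\mu=1$. In particular, $\rho$ is ergodic.

The next lemma adapts the classical bound on the number of Floquet solutions of a periodic recurrence.

**Lemma 3** *Let $A_0,\dots,A_r$ be measurable functions on $\mathbb T$, with $A_r\neq0$ almost everywhere. Suppose that measurable functions $G_1,\dots,G_m$ and numbers $\theta_1,\dots,\theta_m$ of modulus one satisfy*

$$\sum_{k=0}^r\theta_i^k\,A_k\cdot(G_i\circ\rho^k)=0\quad\text{a.e.},\qquad 1\le i\le m. \tag{9}$$

*Assume that each ratio $\theta_l/\theta_i$ equals $1$ or lies outside $e(\delta\mathbb G)$. Assume also that, for each value $\theta$, the functions $G_i$ with $\theta_i=\theta$ are linearly independent. Then $m\le r$.*

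*Proof.* For $\omega\in\mathbb T$, define the sequences

$$g_i(\omega)=\big(\theta_i^nG_i(\rho^n\omega)\big)_{n\ge0}.$$

For almost every $\omega$, they all solve the recurrence $\sum_kA_k(\rho^n\omega)g[n+k]=0$, whose leading coefficient never vanishes. Its solution space has dimension $r$. It is therefore enough to prove that $g_1(\omega),\dots,g_m(\omega)$ are independent almost everywhere.

Deleting the first term of $g_i(\omega)$ gives $\theta_ig_i(\rho\omega)$. Hence the set where $g_1,\dots,g_i$ are dependent is mapped into itself by $\rho$. By ergodicity, it has measure zero or one. Suppose it has measure one for some $i$, and take the least such $i$. Then, almost everywhere,

$$g_i(\omega)=\sum_{l<i}c_l(\omega)g_l(\omega).$$

The coefficients are unique, and they are measurable by Cramer's rule. Deleting the first term and using uniqueness gives $c_l\circ\rho=(\theta_l/\theta_i)c_l$. Thus $c_l=0$ if $\theta_l\ne\theta_i$, and $c_l$ is constant otherwise. The term $n=0$ now gives a linear relation among functions with the same multiplier, a contradiction. ∎

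### 3.4. Proofs of the main theorems

*Proof of Theorem 2.* Let $x'$ satisfy (7) and have the given samples; $x_\tau$ is one such signal. If $h\in\mathcal H$, then $T_hx'$ vanishes on $\Lambda_{D_1}$, because its values there depend only on the samples. By (6), (7) and Lemma 1, $T_hx'\equiv0$. This proves the first assertion.

For the second, fix the filter $h$ that Lemma 2 gives for the undelayed signal $x$. For a delay $\tau$, put

$$\theta=e(-\delta\tau),\qquad h^\tau_k=\theta^kh_k .$$

The Fourier transform of $x_\tau$ is $X(f)e(f\tau)$, so (6) gives $T_{h^\tau}x_\tau\equiv0$. Thus $h^\tau\in\mathcal H$, and $\mathcal X(\tau)-x_\tau$ is contained in

$$\mathcal N(\tau)=\{u\in\mathcal W: u=0\text{ on }\Lambda_D,\ T_{h^\tau}u\equiv0\}.$$

We transfer these spaces to the torus. Define

$$A_k(f,\nu)=\sum_{(t',s')\in\Gamma,\ |s'|<D_2/2}h_k(t')\,e^{s'}\,e(-ft'-\nu s'),$$

$$G_u(f,\nu)=\sum_{(t,s)\in\Gamma,\ s<0}u(t)\,e^{s}\,e(-ft-\nu s).$$

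The functions $A_k$ lie in $L^2(\mathbb T)$ and do not depend on $\tau$. Let $r\le L-1$ be the largest index with $h_r\ne0$. We verify three claims.

*(a) The map $u\mapsto G_u$ is injective from $\mathcal W$ into $L^2(\mathbb T)$.* The first coordinates of the lattice points in a strip $-n-1\le s<-n$ are separated, uniformly in $n$. By (F3), the coefficients of $G_u$ are square summable. If $G_u=0$, then $u(t)=0$ for all $(t,s)\in\Gamma$ with $s<0$. These values of $t$ are dense. Indeed, $\mathbb G$ is dense, and $\Gamma$ contains points with $|t|$ arbitrarily small and $s$ arbitrarily negative. Since $u$ is continuous, $u=0$.

*(b) $A_r\ne0$ almost everywhere.* Take a function $\varphi$ whose Fourier transform is smooth, compactly supported, and equal to one on $[-D/2,D/2]$. Convolution with $\varphi$ in the variable $\nu$ leaves $A_r$ unchanged. For almost every $f$ we have $\int|A_r(f,\nu)|(1+\nu^2)^{-1}d\nu<\infty$, so $A_r(f,\cdot)$ agrees almost everywhere with an entire function. The set of $f$ for which this function is zero is invariant under the first coordinates of $\Gamma^*$. Since $h_r\neq0$, it is null by (F4). For the remaining $f$, the zeros are isolated.

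*(c) If $u\in\mathcal N(\tau)$, then $\sum_k\theta^kA_k\cdot(G_u\circ\rho^k)=0$.* This sum is in $L^1(\mathbb T)$, and its coefficient at $e(-ft-\nu s)$ is

$$e^s\sum_k\ \sum_{(t',s'):\ s'>s}h_k^\tau(t')\,u(t-t')\,e\big(-k\delta(t-t')\big). \tag{10}$$

Without the restriction $s'>s$, the double sum would be $(T_{h^\tau}u)(t)=0$. A nonzero term of that unrestricted sum has $|s'|<D/2$. It also has $|s-s'|\ge D/2$, because $u$ vanishes on $\Lambda_D$. For such a term, $s$ is nonzero and has the sign of $s-s'$. The restriction therefore keeps all nonzero terms when $s<0$, and none when $s\ge0$. In both cases (10) vanishes.

Now let $\tau_1,\dots,\tau_n$ lie in distinct cosets of $\mathbb G+\delta^{-1}\mathbb Z$. The ratio of any two of their multipliers lies outside $e(\delta\mathbb G)$. Choose finitely many independent elements in each $\mathcal N(\tau_i)$. By (a)–(c), their images satisfy the hypotheses of Lemma 3. Their total number is at most $r\le L-1$, which proves (8). ∎

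*Proof of Theorem 1.* Fix admissible steps $\delta_n\to0$. For each pair $(L,\delta_n)$ for which $x$ satisfies (7), Theorem 2 gives a countable set of exceptional delays. Let $\mathcal E(x)$ be their union.

Take $\tau\notin\mathcal E(x)$ and a competitor $x'$. Choose $L$ so large that $|S(x)|$ and $|S(x')|$ are both less than $LD/(L+1)$. Then choose $n$ so large that both signals satisfy (7). Theorem 2 gives $x'\in\mathcal X(\tau)=\{x_\tau\}$. ∎

This proof also shows that suitable parameters need not be known in advance. Enumerate the pairs $(L,\delta_n)$, and accept the first output that consists of a single signal with spectral measure less than $D$. For $\tau\notin\mathcal E(x)$, such an output occurs and equals $x_\tau$.

### 3.5. Optimality

We show that the rate in Theorem 1 cannot be lowered, that its exceptional set can be infinite, and that the trade-off between rate and dimension in Theorem 2 is sharp.

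**Proposition 1** *Let $\Omega>0$. All signals below have finite energy.*

1. *If $D<\Omega$, no signal with spectrum in $[0,\Omega]$ is determined among such signals by its samples on $\Lambda_D$.*
2. *If $\Omega<D<2\Omega$, there is a signal with spectrum in $[0,\Omega]$ for which uniqueness in Theorem 1 fails at infinitely many delays.*
3. *On any separated set of upper uniform density less than $(1+1/L)\Omega$, some $L+1$ affinely independent signals have equal samples, although each occupies at most two bands of total width $\Omega$.*

*Proof.* We use the Beurling–Kahane interpolation theorem [12]. If a separated set has upper uniform density less than the length of an interval $I$, then every square-summable sequence on it is the sample sequence of a finite-energy signal with spectrum in $I$. Adding finitely many points to the set shows that infinitely many independent signals with spectrum in $I$ vanish on the original set. This proves the first assertion.

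For the second, choose $D<D'<2\Omega$ and a nonzero $u$ with spectrum in $[0,2\Omega]$ that vanishes on $\Lambda_{D'}$. Write $u=x-x'$, with spectra in $[0,\Omega]$ and $[\Omega,2\Omega]$. By (F2), $x_\tau$ and $x'_\tau$ agree on $\Lambda_D$ for every $\tau\in\Lambda_{D'-D}$.

The third follows the construction behind the generalized Singleton bound [13]. Divide $I=[0,(1+1/L)\Omega]$ into equal intervals $I_0,\dots,I_L$. Take independent signals $u_1,\dots,u_L$ with spectrum in $I$ that vanish on the set, and put $u_0=0$. Define $X_i=U_i-U_m$ on $I_m$, and $X_i=0$ outside $I$. Then $X_i$ vanishes on $I_i$, and $x_i-x_0=u_i$. ∎

Thus, below the rate $(1+1/L)\Omega$, no separated sampling set and no decoder can always confine the candidates to an affine space of dimension $L-1$.

## 4. APPLICATION: NOISY MULTI-BAND SIGNALS

Let $\mathcal M$ consist of the finite-energy signals whose spectrum lies in at most $N$ intervals of $[0,1/T]$, of total length at most $\Omega<D$. For this class, uniqueness implies local stability.

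**Theorem 3** *There is a constant $C$, depending only on $\Lambda_D$, $N$, $T$ and $\Omega$, with the following property. For every $x\in\mathcal M$ and $\tau\notin\mathcal E(x)$, there is $\epsilon_0>0$ such that*

$$\|x'-x_\tau\|_{L^2}\le C\,\|x'-x_\tau\|_{\ell^2(\Lambda_D)} \tag{11}$$

*for all $x'\in\mathcal M$ with $\|x'-x_\tau\|_{\ell^2(\Lambda_D)}\le\epsilon_0$.*

*Proof.* Matei and Meyer [8] proved that, for each compact set $E$ with $|E|<D$, all finite-energy signals with spectrum in $E$ satisfy $\|u\|_{L^2}\le C_E\|u\|_{\ell^2(\Lambda_D)}$. Fix $\Omega<\Omega'<D$, and consider all unions of at most $2N$ intervals of $[0,1/T]$ with measure at most $\Omega'$. Rounding their endpoints outward to a fine grid places each in one of finitely many compact sets of measure less than $D$. Hence one constant $C$ serves them all.

Suppose that signals $x'_n\in\mathcal M$ violate (11) while their sample errors tend to zero. Let $E_n$ be the union of the bands of $x'_n$. By the preceding paragraph, these signals are bounded in $L^2$. Along a subsequence, they converge weakly and their band edges converge. Let $E_\infty$ be the union of the limiting bands.

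The weak limit has spectrum in $E_\infty$ and has the samples of $x_\tau$. By Theorem 1, it equals $x_\tau$. Consequently, $x'_n-x_\tau$ has spectrum in $E_n\cup E_\infty$, whose measure is eventually at most $\Omega'$. Then (11) holds for $x'_n$, a contradiction. ∎

Suppose the samples are corrupted by noise of norm $\epsilon\le\epsilon_0/2$. Every signal in $\mathcal M$ that fits the data within $\epsilon$ is then within $2C\epsilon$ of $x_\tau$. The threshold $\epsilon_0$ depends on the signal and the delay, while the gain $C$ does not.

## 5. APPLICATION: MULTI-COSET SAMPLING

For the sampler of [2], both steps of our method become finite. In this setting they amount to the decoder of [11] in syndrome form, and the delay makes its triangular system nonsingular.

### 5.1. Formulation

Let $x$ have finite energy and at most $N$ bands in $[0,1/T]$, each of width at most $B$. From each block of $M$ Nyquist samples of $x_\tau$, keep the first $p$. Put

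$$\zeta=e(1/M),\qquad \eta=e\big(\tau/(MT)\big),\qquad \mathbf \Theta=\mathrm{diag}(\eta^r)_{0\le r<M}.$$

Let $\mathbf x(f)$ have entries $X(f+r/(MT))$, for $0\le f<1/(MT)$. As in [2], the Fourier transforms of the $p$ sample sequences are, up to a constant,

$$\mathbf y(f)=e(f\tau)\,\mathbf A\mathbf \Theta\,\mathbf x(f),\qquad \mathbf A_{cr}=\zeta^{cr},\quad 0\le c<p .$$

Their correlation matrix is

$$\mathbf Q=\int\mathbf y\mathbf y^H\,df=\mathbf A\mathbf \Theta\mathbf Z\mathbf \Theta^H\mathbf A^H,\qquad \mathbf Z=\int\mathbf x\mathbf x^H\,df .$$

It suffices to find the set $J=\{r:\mathbf Z_{rr}>0\}$ of occupied slices. If $|J|\le p$, the Vandermonde submatrix $\mathbf A_J$ has full column rank, and its pseudo-inverse recovers $x_\tau$.

### 5.2. Spectrum-blind reconstruction

Choose integers $L\ge1$ and $M\ge L(L+1)/(BT)$, and set

$$K=N(\lceil BMT\rceil+L),\qquad q=\lfloor K/L\rfloor,\qquad p=K+q. \tag{12}$$

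Following the random merging of [14], draw a standard complex Gaussian vector $\mathbf g$ and put $(w_0,\dots,w_{p-1})^{\top}=\mathbf Q\mathbf g$. Consider the equations

$$\sum_{k=0}^{L-1}\sum_{n=0}^{q}h_{k,n}\,\zeta^{-k(c-n)}\,w_{c-n}=0, \tag{13}$$

with the indices of $w$ taken modulo $M$. First, find all $h$ that satisfy (13) for $q\le c<p$. Next, impose (13) for all $c$ and for a basis of these $h$, and solve for $w_p,\dots,w_{M-1}$. Output the support of the vector $\mathbf v$ defined by $w_c=\sum_{r=0}^{M-1}\zeta^{cr}v_r$.

**Theorem 4** *Assume (12) and $p\le M$. The average sampling rate is at most $(1+1/L)^2NB$. For every signal $x$ as above and almost every $\tau$, the procedure outputs $J$ with probability one. Given $\mathbf Q$, it uses a number of exact arithmetic operations polynomial in $M$.*

*Proof.* The rate is $p/(MT)\le(1+1/L)N(BMT+L+1)/(MT)$, which gives the stated bound. The operation count is that of Gaussian elimination. Each band occupies at most $\lceil BMT\rceil+1$ consecutive slices. Hence $J'=\bigcup_{k=0}^{L-1}(J-k)\subset\mathbb Z$ has at most $K$ elements.

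We have $\mathbf Q\mathbf g=\mathbf A\mathbf v$, where $\mathbf v=\mathbf \Theta\mathbf u$ and $\mathbf u=\mathbf Z\mathbf \Theta^H\mathbf A^H\mathbf g$. Since $\mathbf A_J$ has full column rank, $\mathbf u$ has a density on the range of $\mathbf Z$ for every $\tau$. Its support is therefore $J$ with probability one.

Now fix any $\mathbf u$ in the range of $\mathbf Z$, and let $\tau$ vary. Extend $\mathbf u$ and $\mathbf v=\mathbf\Theta\mathbf u$ by zero to all integer indices. For $w_c=\sum_r\zeta^{cr}v_r$, the left side of (13) equals

$$\sum_{r\in J'}\zeta^{cr}\sum_{k,n}h_{k,n}\,\zeta^{-nr}\,v_{r+k}. \tag{14}$$

This is a sum of at most $K$ exponentials in $c$. If it vanishes at the $K$ consecutive values $q\le c<p$, it vanishes for all $c$. Thus the true sequence solves the second system.

Since $L(q+1)>K$, there is a nonzero array $h^0$, independent of $\tau$, with

$$\sum_{k,n}h^0_{k,n}\,\zeta^{-nr}\,u_{r+k}=0\qquad\text{for all }r\in J'.$$

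By (14), $h_{k,n}=\eta^{-k}h^0_{k,n}$ solves the first system. Let $n_0$ be the least $n$ for which some $h^0_{k,n}$ is nonzero, and put $P(z)=\sum_kh^0_{k,n_0}z^k$. Equation (13) at $c+n_0$ expresses $P(\eta^{-1}\zeta^{-c})\,w_c$ through at most $q$ preceding values. For all but finitely many $\eta$, none of these factors vanishes. The values $w_p,\dots,w_{M-1}$ are then determined one after another.

For each $\mathbf u$, the second system therefore has a unique solution for all but countably many $\tau$. The set of failing pairs $(\mathbf u,\tau)$ is Borel, since it is described by rank conditions. By Fubini's theorem, for almost every $\tau$ the failing vectors form a null subset of the range of $\mathbf Z$. They occur with probability zero. ∎

## 6. CONCLUSIONS

We have shown that one jittered clock, running at any rate above the Landau rate, determines each signal in the class (1) without knowledge of its spectrum, for all but countably many delays. The signal is the unique solution of a linear system whose coefficients come from another linear system. At the remaining delays, the solution set has finite dimension, with the best possible trade-off against the rate. For the multi-band model of [2] and almost every delay, a rate arbitrarily close to $NB$ and Gaussian elimination replace the rate $4NB$ and the sparse search.

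The systems of Section 3 are infinite, and we have not bounded the conditioning of those systems or of the finite ones in Section 5. Theorem 3 concerns the stability of the inverse problem rather than of these algorithms. A numerically stable version of the method remains to be found.
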